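# The Exact Effect of a Score Penalty on the Size of Conformal Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Prediction (CP) turns a classifier into a set predictor with guaranteed coverage, and CP methods are compared mainly by the average size of their sets. Fargion, Dabah and Tirer (2026) penalize labels that are dissimilar to the predicted class. They determine the sign of the resulting change in size for a binary penalty, an infinitesimal weight and an infinite calibration set. This paper removes all three restrictions. We prove an exact formula for the change in expected size that holds for *every* real-valued penalty, *every* weight and *every* calibration size, assuming only that scores have no ties. We use it to characterize the penalties that help regardless of the score function, and to obtain a sharp range of useful weights for noisy scores. Finally, we turn to rank-based regularization. For every calibrated classifier, RAPS is at least as efficient as APS at all weights once its rank cutoff passes an explicit threshold, whose constant is asymptotically optimal.

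## 1 Introduction

Conformal Prediction (CP) (Vovk et al., 2005) replaces a single predicted label by a set that contains the true label with probability at least $1-\alpha$. Every score function has this guarantee. Scores are therefore distinguished by their *efficiency*, the expected size of the sets they produce.

A common way to improve efficiency is to add a penalty to the score. RAPS (Angelopoulos et al., 2021) adds a rank penalty to APS (Romano et al., 2020). Fargion, Dabah and Tirer (2026), henceforth FDT, add $\lambda$ times the dissimilarity between a candidate label and the predicted class. Their main result, Theorem 4.5, gives the sign of the derivative of the expected size with respect to $\lambda$.

That theorem concerns only the point $\lambda=0$, and it replaces the calibration threshold by a population quantile. It also requires a binary penalty, which excludes the soft penalty that performs best in FDT's experiments. FDT leave the soft case open and suggest that solving it could explain the advantage of RAPS over APS.

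This paper solves the soft case, for all weights and finite samples. The starting point is that each penalized score is an affine function of $\lambda$. The order of two candidate labels changes only where their lines cross, and we compute the exact contribution of each crossing to the expected size.

**Main contributions.**

- We give an exact finite-sample formula for the change in expected size between any two weights, for any penalty (Theorem 4.2). Its differential form has a population counterpart that contains FDT's theorem (Proposition 4.3).
- We give necessary and sufficient conditions for a penalty to be harmless for every score, and for every score that ignores class similarity (Theorem 4.4).
- For noisy scores, we give an explicit interval of weights on which the size is nonincreasing, for all $n$ and $\alpha$. The interval cannot be lengthened (Theorem 4.5).
- Under a condition much weaker than calibration, we show that penalizing all non-predicted labels never hurts APS, RAPS or SAPS (Theorem 5.1). For calibrated classifiers, we compare RAPS with APS at every weight (Theorems 5.2 and 5.3).

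## 2 Related Work

**Expected size and optimal scores.** Dhillon et al. (2024) express the finite-sample expected size of a fixed score through a binomial distribution function, and we start from their formula. They compare scores that have the same "multiplicative factor", and note that comparison is harder when this factor changes, as it does under a penalty. The Beta law of the coverage given the calibration set is in Vovk (2012). Thresholding the true class probabilities is known to be optimal (Vovk et al., 2016; Sadinle et al., 2019).

**Derivatives with respect to a score parameter.** The derivative of a population quantile is a conditional expectation (Hong, 2009), which Noorani et al. (2024) use for conformal training. Li et al. (2026) differentiate population coverage and length along a family of regression intervals. The population formula in Proposition 4.3(b) is a calculation of this kind, as is FDT's proof. We also borrow two classical ideas: the pairwise representation of the area under an ROC curve (Bamber, 1975), and the ordering of posteriors by likelihood ratios (Milgrom, 1981).

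**Rank-based regularization.** Angelopoulos et al. (2021, Proposition 2) prove that heavily regularized RAPS dominates fixed-size top-$k$ sets. Their comparison with APS is empirical, and they attribute the gain to noise in small softmax entries. SAPS (Huang et al., 2024) keeps only the largest entry and the ranks.

**Summary.** We know of no earlier exact finite-sample formula for the effect of a general penalty, or characterization of the penalties that help every score. Nor do we know of a guarantee for RAPS over APS that holds at every weight.

## 3 Preliminaries on Conformal Prediction

Let $(X,Y)$ be distributed on $\mathcal X\times[C]$, and let $\eta(x,y):=\mathbb P(Y=y\mid X=x)$. Any auxiliary randomness used by a score is included in $X$. The classifier outputs a softmax vector $\hat\pi(x)$ and a predicted class $\hat y(x)$.

We are given $n$ calibration samples and one test sample, all i.i.d. Put $k:=\lceil(n+1)(1-\alpha)\rceil$ and assume $k\le n$. Split CP proceeds as follows.

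1. Fix a score $s(x,y)$.
2. Let $\hat q$ be the $k$-th smallest calibration score.
3. Output $\mathcal C(x)=\{y:s(x,y)\le\hat q\}$.

Let $B\sim\mathrm{Beta}(k,n+1-k)$ have density $\beta$, and define
$$\Psi(u):=\mathbb P(\mathrm{Bin}(n,u)\le k-1)=\int_u^1\beta(t)\,dt .$$
A label is included exactly when fewer than $k$ calibration scores lie strictly below its score. This gives the following known formula.

**Theorem 3.1** (Dhillon et al., 2024, Theorem 1, for classification without ties). *If the CDF $F$ of $s(X,Y)$ is continuous, then $\mathbb E|\mathcal C(X_{n+1})|=\mathbb E\sum_{y}\Psi\big(F(s(X,y))\big)$.*

## 4 The Effect of a Penalty on the Prediction Set Size

Let $d(x,y)$ be any measurable real-valued penalty, and set
$$s_\lambda(x,y):=s(x,y)+\lambda\, d(x,y),\qquad\lambda\in\mathbb R .$$
FDT's binary penalty is the indicator that $y$ and $\hat y(x)$ lie in different groups of classes. Their soft penalty is $1-M_{y,\hat y(x)}$ for a similarity matrix $M$.

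Let $F_\lambda$ be the CDF of $s_\lambda(X,Y)$, and let $\mathcal C_\lambda$ be the conformal set built from $s_\lambda$. We study
$$L_n(\lambda):=\mathbb E|\mathcal C_\lambda(X_{n+1})|,$$
where the expectation includes the calibration set. We write $L_\infty(\lambda)$ for the expected size at a population threshold $q_\lambda$ with $F_\lambda(q_\lambda)=1-\alpha$. Appendix A contains the proofs.

**The known result.** For the binary penalty and $z\in\{0,1\}$, let $p_z=\mathbb P(d(X,Y)=z)$, and let $\overline n_z$ be the expected number of labels with penalty $z$. Let $f_z$ be the score density among true labels with penalty $z$, and $\tilde f_z$ the density among all labels with penalty $z$. FDT prove that
$$\operatorname{sign}L_\infty'(0)=\operatorname{sign}\big(a\,p_1\overline n_0-b\,p_0\overline n_1\big),\tag{1}$$
where $a=\tilde f_0(q_0)f_1(q_0)$ and $b=\tilde f_1(q_0)f_0(q_0)$.

**An exact formula for all weights.** Our formula is stated in terms of pairs of candidate labels.

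**Definition 4.1.**

1. A *random candidate* is $Z=(X,Y^\circ)$, with $Y^\circ$ uniform on $[C]$ and independent of $X$.
2. Its score, penalty and probability of being correct are $S=s(Z)$, $D=d(Z)$ and $H=\eta(Z)$. Primed random variables refer to an independent copy.
3. When $D\ne D'$, the *crossing weight* is $T=(S'-S)/(D-D')$. It is the value of $\lambda$ at which the two penalized scores coincide.
4. The *crossing level* is $U=F_T(S+TD)$. It is the coverage of a threshold placed at this common score.

**Assumption 1.** For every $\lambda$, the CDF $F_\lambda$ is continuous.

For a penalty with finitely many values, which includes both of FDT's, this says only that $s(X,Y)$ has no atoms. Appendix A.1 shows that random tie-breaking removes the assumption altogether.

**Theorem 4.2.** *Under Assumption 1, for all $n$, $\alpha$ and $\lambda_1<\lambda_2$,*
$$L_n(\lambda_2)-L_n(\lambda_1)=C^2\,\mathbb E\Big[(H-H')\,\beta(U)\,\mathbb I\{D>D',\ \lambda_1<T\le\lambda_2\}\Big].\tag{2}$$
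*The identity also holds with $H$ and $H'$ replaced by $h(S,D)$ and $h(S',D')$, where $h(S,D):=\mathbb E[H\mid S,D]$.*

At a crossing, the more heavily penalized candidate falls behind the other. This lowers the expected size if that candidate is the less likely of the two to be correct. The calibration size and the target coverage enter only through the weight $\beta(U)$.

To differentiate (2), we use the following condition, which implies Assumption 1.

**Assumption 2.** $D$ is bounded, and $S$ has a uniformly bounded conditional density given $D$.

**Proposition 4.3.**

*(a) Under Assumption 2, $L_n$ is continuously differentiable. With $g_\lambda$ the density of $S+\lambda D$,*
$$L_n'(\lambda)=C^2\int\beta(F_\lambda(t))\,g_\lambda(t)^2\,\operatorname{Cov}(D,H\mid S+\lambda D=t)\,dt .\tag{3}$$

*(b) Let Assumption 1 hold, let $d$ take finitely many values, and fix $\lambda$. For each value $v$, suppose that*
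$$t\mapsto\mathbb P\big(s(X,Y)\le t,\ d(X,Y)=v\big)\quad\text{and}\quad t\mapsto C\,\mathbb P(S\le t,\ D=v)$$
*are differentiable at $q_\lambda-\lambda v$, with derivatives $P_v$ and $G_v$ respectively. If $\sum_vP_v>0$, then*
$$L_\infty'(\lambda)=\frac{\sum_{v<w}(w-v)(G_vP_w-G_wP_v)}{\sum_vP_v}.\tag{4}$$

**Discussion.** For the binary penalty at $\lambda=0$, we have $P_z=p_zf_z(q_0)$ and $G_z=\overline n_z\tilde f_z(q_0)$. The numerator of (4) is then $a\,p_1\overline n_0-b\,p_0\overline n_1$, which recovers (1).

FDT interpret (1) through the approximation $a\approx b$, which leaves the quantity $p_1\overline n_0-p_0\overline n_1$. Theorem 4.2 gives this quantity an exact meaning. Write $L_{n,k}$ to display the dependence on $k$. The densities $\beta$ average to $1$ over $k=1,\dots,n$, so for the binary penalty and *every* score without ties,
$$\frac1n\sum_{k=1}^n\big[L_{n,k}(+\infty)-L_{n,k}(-\infty)\big]=C^2\,\mathbb E\big[(H-H')\mathbb I\{D>D'\}\big]=p_1\overline n_0-p_0\overline n_1 .$$
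It is therefore the total change in size over all real weights, averaged over coverage levels.

None of this decrease need occur at positive weights. For the oracle score $s=1-\eta$, the conditions $D>D'$ and $T>0$ force $H>H'$. Thus no positive weight helps, however small $p_1\overline n_0/(p_0\overline n_1)$ is, in agreement with Sadinle et al. (2019).

**When does a penalty help regardless of the score?** The answer depends on which scores are allowed. Call a score *similarity-blind* if $S$ and $D$ are conditionally independent given $H$. Such a score may be an arbitrarily noisy and distorted function of the true probability, but it carries no further information about the penalty. Call a score *uninformative* if $S$ is independent of $(D,H)$. Let $m(H):=\mathbb E[D\mid H]$.

**Theorem 4.4.** *Fix the distribution, a bounded penalty, $n$ and $\alpha$. Scores may use additional independent randomness.*

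*(a) Fix $\lambda>0$. Then $L_n(\lambda)\le L_n(0)$ for every score satisfying Assumption 1 if and only if $(D-D')(H-H')\le0$ almost surely. In that case $L_n$ is nonincreasing on $\mathbb R$ for every such score.*

*(b) $L_n'(0)\le0$ for every similarity-blind score satisfying Assumption 2 if and only if $(m(H)-m(H'))(H-H')\le0$ almost surely. If $m$ is strictly decreasing, then each such score has $L_n'(0)<0$, unless $H$ is almost surely a function of $S$.*

*(c) For every uninformative score satisfying Assumption 2, $L_n'(0)$ has the sign of $\operatorname{Cov}(D,H)$. For the binary penalty, this is the sign of $p_1\overline n_0-p_0\overline n_1$.*

Part (b) gives a mechanism for the success of soft penalties. Suppose that more probable labels are, on average, more similar to the predicted class. Then a small weight strictly improves every similarity-blind score that has lost information about the true probability. No comparison of densities such as $a\approx b$ is needed.

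**An explicit range of useful weights.** Quantifying the noise and the association gives a guarantee away from $\lambda=0$. In the next theorem, $\Theta$ is an ideal score such as $-\log H$.

**Theorem 4.5.** *Let $H=\psi(\Theta)$ with $\psi$ nonincreasing, and let $S=\Theta+\varepsilon$ with $\varepsilon$ independent of $(\Theta,D)$. Suppose that for some $\sigma,\kappa>0$:*

1. *$\varepsilon$ has a positive density $\varphi$ such that $\log\varphi(t)+t^2/(2\sigma^2)$ is convex;*
2. *given $\Theta=\theta$, the penalty $D$ has a positive density $\gamma(\cdot\mid\theta)$ with respect to a fixed measure, and for $v<w$ the function $\theta\mapsto e^{-\kappa(w-v)\theta}\,\gamma(w\mid\theta)/\gamma(v\mid\theta)$ is nondecreasing.*

*Then $L_n$ is nonincreasing on $[0,\kappa\sigma^2]$ for all $n$ and $\alpha$.*

*Suppose in addition that $\varepsilon\sim N(0,\sigma^2)$, the functions in condition 2 are constant, $\psi$ is strictly decreasing, and $\Theta$ and $D$ are nonconstant. Then $\kappa\sigma^2$ is the unique minimizer of $L_n$ for all $n$ and $\alpha$.*

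Condition 1 holds for $N(0,\sigma^2)$ noise plus any independent noise. For the binary penalty, condition 2 says that the log-odds of being out of group grow in $\Theta$ with slope at least $\kappa$. The useful range is thus the strength of the similarity signal times the variance of the noise.

Blindness and independent noise are idealizations when $\hat y$ and $s$ come from the same softmax vector. Theorem 4.2 and Proposition 4.3 use neither.

## 5 Extension to Rank-Based Regularization

We now address FDT's question about RAPS. Let $\hat\pi_{(1)}\ge\dots\ge\hat\pi_{(C)}>0$ be the sorted softmax entries, with ties broken in a fixed order. Let $o$ be the rank of $y$, and let $\xi\sim\mathrm{Unif}(0,1)$ be independent of the data. We consider three scores.

- **APS** is $\sum_{j<o}\hat\pi_{(j)}+\xi\hat\pi_{(o)}$.
- **RAPS** is APS plus $\lambda(o-r)_+$, where $\lambda>0$ and $r\ge1$ is an integer cutoff, usually written $k_{\mathrm{reg}}$.
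- **SAPS** is $\xi\hat\pi_{(1)}$ if $o=1$, and $\hat\pi_{(1)}+(o-2+\xi)\lambda_{\mathrm{SAPS}}$ otherwise, where $\lambda_{\mathrm{SAPS}}>0$.

In this section, penalties depend only on $y$ and the softmax vector, so Assumption 1 holds automatically. We may also take $X=(\hat\pi,\xi)$, so that $\eta$ is the label distribution given the softmax vector. The classifier is *calibrated* if $\eta(x,y)=\hat\pi_y(x)$.

**Penalizing every non-predicted label.** The simplest class-similarity penalty puts each class in its own group. It requires only a weak form of calibration.

**Assumption 3.** For some nondecreasing $\chi$, we have $\eta(x,\hat y(x))\ge\chi(\hat\pi_{(1)}(x))\ge\eta(x,y)$ for all $x$ and all $y\ne\hat y(x)$.

This holds whenever $\eta(x,y)$ is a nondecreasing function of $\hat\pi_y(x)$. It also holds whenever the accuracy given the softmax vector is at least $1/2$.

**Theorem 5.1.** *Let $s$ be APS, RAPS with any fixed parameters, or SAPS, and let $d(x,y)=\mathbb I\{y\ne\hat y(x)\}$. Under Assumption 3, $L_n$ is nonincreasing on $[0,\infty)$ for all $n$ and $\alpha$. For APS and SAPS with a calibrated classifier and nonconstant $\hat\pi_{(1)}(X)$, we have $L_n(\lambda)<L_n(0)$ for every $\lambda>0$.*

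**RAPS versus APS.** From now on, $s$ is APS. Define the expected size at coverage $u$ by
$$\ell_\lambda(u):=C\,\mathbb P\big(F_\lambda(S+\lambda D)\le u\big).$$
Theorem 3.1 then reads $L_n(\lambda)=\mathbb E\,\ell_\lambda(B)$.

**Theorem 5.2.** *Let the classifier be calibrated, and let $u\in(0,1)$. Suppose that*
$$r+1\ \ge\ \frac{\ell_0(\bar u)}{\bar u-u}\qquad\text{for some }\bar u\in(u,1].\tag{5}$$

*(a) For every nonnegative penalty that vanishes on the top $r$ ranks, and every $\lambda\ge0$,*
$$\ell_\lambda(u)\le\ell_0(u)\qquad\text{and}\qquad L_n(\lambda)\le L_n(0)+C\,\mathbb P(B>u).$$

*(b) For RAPS, $\ell_\lambda(u)$ is nonincreasing in $\lambda\ge0$. If the APS set at coverage $u$ has more than $r$ labels with positive probability, then $\ell_\lambda(u)<\ell_0(u)$ for every $\lambda>0$.*

*(c) At $u=1-\alpha$, condition (5) holds if $r+1\ge2\,\ell_0(1-\alpha/2)/\alpha$. The constant $2$ is optimal as $\alpha\to0$. Specifically, for all $\alpha<1/2$ and $c<2(1-\alpha)$, there are a calibrated classifier and a cutoff with $r+1\ge c\,\ell_0(1-\alpha/2)/\alpha$ for which RAPS has $\ell_\lambda(1-\alpha)>\ell_0(1-\alpha)$ for all small $\lambda>0$.*

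Condition (5) involves only the APS size curve. For fixed $u>1-\alpha$, the term $\mathbb P(B>u)=\Psi(u)$ is exponentially small in $n$. Part (a) also covers FDT's soft penalty when it is switched off on the top $r$ ranks.

By part (c), RAPS with a small cutoff can lose at a single coverage level. An inequality accumulated over levels nevertheless holds for every cutoff.

**Theorem 5.3.** *Let the classifier be calibrated, and let $r\ge1$, $\lambda>0$ and $u\in(0,1)$. Let $\mathcal C$ be the RAPS set at coverage $u$, and put $J=(|\mathcal C|-r)_+$. Then*
$$\int_0^u\big(\ell_0(t)-\ell_\lambda(t)\big)\,dt\ \ge\ \frac\lambda2\Big(\mathbb E[J(J+1)]-(\mathbb E|\mathcal C|)^2\Big).$$
*For $r=1$, the right side equals $\frac\lambda2\big(\operatorname{Var}|\mathcal C|-\mathbb E|\mathcal C|\big)$.*

**Remark.** With $r=1$, RAPS therefore beats APS on average over the levels up to $u$ whenever the variance of its set size exceeds the mean. The classifier here is calibrated, so this gain is separate from any gain due to noisy tail probabilities.

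## 6 Examples

**A closed-form example.** Take a calibrated classifier with $C=1000$. With probability $0.99$ its top entry is $0.99$, and otherwise its softmax vector is uniform. Then $\ell_0(t)=11t$ for $t\le0.99$, so (5) holds with $u=0.9$, $\bar u=0.99$ and $r=120$.

For $\lambda\ge1$, RAPS gives the uniform inputs exactly $120$ labels. By Theorem 5.2, the expected size falls monotonically from $9.9$ at $\lambda=0$ to $0.8988+1.2\approx2.1$.

**Comparison with reported experiments.** We ran no new experiments. FDT's "MA-Diag" ablation uses the penalty of Theorem 5.1. Their average sizes at $\alpha=0.1$, without and with this penalty, are shown below. LAC is the score $1-\hat\pi_y(x)$.

| Score | Mini-ImageNet | CIFAR-100, RN50 | CIFAR-100, RN34 | Living-17 |
|---|---|---|---|---|
| RAPS | 3.79 → 2.29 | 2.70 → 2.19 | 4.33 → 2.82 | 1.51 → 1.31 |
| SAPS | 2.16 → 2.07 | 1.83 → 1.78 | 1.97 → 1.92 | 1.29 → 1.27 |
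| LAC | 1.79 → 1.79 | 1.62 → 1.67 | 1.75 → 1.74 | 1.21 → 1.25 |

The pattern agrees with the theory for calibrated classifiers: the penalty helps RAPS and SAPS but not LAC. The SAPS and LAC differences lie within the reported standard deviations, and these networks need not satisfy our assumptions.

## 7 Conclusion

We replaced a local sign criterion for binary penalties by an exact identity for arbitrary penalties, weights and calibration sizes. The identity yields characterizations of the penalties that help across scores, and a sharp range of weights under a noise model. We also proved conditions under which RAPS improves on APS at every weight.

Our results treat $\lambda$ as fixed, so they apply conditionally when it is tuned on independent data. Theorems 5.2 and 5.3 require a calibrated classifier. Extending them to miscalibrated classifiers remains open.

## Impact Statement

This work is theoretical. The penalties studied here preserve marginal coverage but can shift coverage away from difficult inputs, so conditional coverage should be checked in applications.

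## A Proofs and Additional Derivations

### A.1 Proof of Theorem 4.2

For every measurable set $A$,
$$\mathbb P((X,Y)\in A)=C\,\mathbb E[H\,\mathbb I\{Z\in A\}].\tag{6}$$
For a fixed candidate $z$, let $u_z(\lambda):=F_\lambda(s_\lambda(z))$. By Theorem 3.1, $L_n(\lambda)=C\,\mathbb E\,\Psi(u_Z(\lambda))$.

Condition on $Z=z$, so that expectations are over $Z'$ only. By (6),
$$u_z(\lambda)=C\,\mathbb E\big[H'\,\mathbb I\{S'+\lambda D'\le S+\lambda D\}\big].$$
The event in this indicator is $\{T\le\lambda\}$ if $D>D'$, and $\{T\ge\lambda\}$ if $D<D'$. If $D=D'$, it does not depend on $\lambda$.

Define finite measures on $\mathbb R$ by
$$\mu_z^\pm(A):=C\,\mathbb E\big[H'\,\mathbb I\{\pm(D-D')>0,\ T\in A\}\big].$$
They have no atoms, since $\mu_z^\pm(\{\lambda\})\le\mathbb P(s_\lambda(X,Y)=s_\lambda(z))=0$ by (6) and Assumption 1. Hence $u_z$ is continuous and of bounded variation, with $du_z=\mu_z^+-\mu_z^-$.

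The function $\Psi$ is a polynomial with $\Psi'=-\beta$. The chain rule for continuous functions of bounded variation gives
$$\begin{aligned}\Psi(u_z(\lambda_2))-\Psi(u_z(\lambda_1))&=-\int_{(\lambda_1,\lambda_2]}\beta(u_z)\,du_z\\&=-C\,\mathbb E\big[H'\operatorname{sign}(D-D')\,\beta(u_z(T))\,\mathbb I\{\lambda_1<T\le\lambda_2\}\big],\end{aligned}$$
where the integrand is zero if $D=D'$. Average over $z$ and use $u_Z(T)=U$:
$$L_n(\lambda_2)-L_n(\lambda_1)=-C^2\,\mathbb E\big[H'\operatorname{sign}(D-D')\,\beta(U)\,\mathbb I\{\lambda_1<T\le\lambda_2\}\big].$$
Both $T$ and $U$ are unchanged when $Z$ and $Z'$ are exchanged. Exchanging them on the event $\{D<D'\}$ yields (2).

The factor multiplying $H-H'$ in (2) is a function of $(S,D,S',D')$. Conditioning on these variables, and using the independence of $Z$ and $Z'$, gives the version with $h$. ∎

**Ties.** For an arbitrary distribution, replace $s$ by $s+\epsilon\zeta$, where $\zeta$ is an independent uniform variable attached to each sample. Assumption 1 then holds, and so does (2).

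The inclusion of a label, the event $\{\lambda_1<T\le\lambda_2\}$ and the event whose probability defines $U$ are each determined by the signs of finitely many affine functions of $\epsilon$. These signs stabilize as $\epsilon\downarrow0$. By bounded convergence, (2) holds for CP with ties broken by $\zeta$, with the integrand replaced by its pointwise limit.

### A.2 Proof of Proposition 4.3

(a) Let $\nu$ be the law of $D$, and $g(\cdot\mid v)$ the density of $S$ given $D=v$. In the $h$-version of (2), condition on $D=w$ and $D'=v$ with $v<w$. Substitute $S=t-\lambda w$ and $S'=t-\lambda v$. The Jacobian is $w-v$, and we have $T=\lambda$ and $U=F_\lambda(t)$. Hence $L_n(\lambda_2)-L_n(\lambda_1)=\int_{\lambda_1}^{\lambda_2}I(\lambda)\,d\lambda$, where
$$\begin{aligned}I(\lambda)=C^2\iint_{v<w}(w-v)\int&\beta(F_\lambda(t))\,\big[h(t-\lambda w,w)-h(t-\lambda v,v)\big]\\&\times g(t-\lambda w\mid w)\,g(t-\lambda v\mid v)\,dt\,\nu(dv)\,\nu(dw).\end{aligned}$$

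Given $S+\lambda D=t$, the law of $D$ is $g(t-\lambda v\mid v)\,\nu(dv)/g_\lambda(t)$. Apply the identity
$$\operatorname{Cov}(V,W)=\mathbb E\big[(V-V')(W-W')\,\mathbb I\{V>V'\}\big]$$
under this conditional law, with $V=D$ and $W=h(t-\lambda D,D)$. This shows that $I(\lambda)$ is the right side of (3).

It remains to show that $I$ is continuous. The functions $g(\cdot\mid v)$ and $h(\cdot,v)g(\cdot\mid v)$ have squared $L^2$ norm at most $\sup g$, and translation is continuous in $L^2$. The factor $\beta(F_\lambda(t))$ is bounded, and it is continuous in $\lambda$ by Assumption 1. So the inner integral is continuous in $\lambda$ and bounded by $2\|\beta\|_\infty\sup g$. Dominated convergence completes the proof.

(b) Since $\sum_vP_v>0$, the solution $q_\lambda$ is unique. Let $\Delta=q_{\lambda+\delta}-q_\lambda$. The scores move by at most $|\delta|\max|d|$, so $|\Delta|\le|\delta|\max|d|$.

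Expanding $F_{\lambda+\delta}(q_{\lambda+\delta})=F_\lambda(q_\lambda)$ gives $\sum_vP_v(\Delta-\delta v)=o(\delta)$. Hence $\Delta/\delta\to\sum_wwP_w/\sum_wP_w$. Likewise,
$$L_\infty(\lambda+\delta)-L_\infty(\lambda)=\sum_vG_v(\Delta-\delta v)+o(\delta).$$
The derivative is therefore $\sum_{v,w}(w-v)G_vP_w/\sum_wP_w$, which is (4). ∎

### A.3 Proof of Theorem 4.4

*Sufficiency.* In (a), the integrand of (2) is nonpositive.

In (b), blindness gives $\mathbb E[D\mid H,S]=m(H)$, so
$$\operatorname{Cov}(D,H\mid S)=\operatorname{Cov}(m(H),H\mid S).$$
By continuity, the hypothesis implies $(v_1-v_2)(h_1-h_2)\le0$ for all points $(v_i,h_i)$ in the support of $(m(H),H)$. Almost every conditional law given $S$ is carried by this support. The conditional covariance is therefore nonpositive, and (3) gives $L_n'(0)\le0$.

*Strictness in (b).* Suppose that $m$ is strictly decreasing and $L_n'(0)=0$. Since $\beta>0$ on $(0,1)$, the conditional covariance vanishes almost surely on $\{0<F_0(S)<1\}$. On this event, $H$ is thus constant given $S$.

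The event $\{F_0(s(X,Y))\in\{0,1\}\}$ has probability zero. By (6), $H=0$ almost surely on $\{F_0(S)\in\{0,1\}\}$. Hence $H$ is almost surely a function of $S$.

*Necessity.* Let $V=D$ in case (a) and $V=m(H)$ in case (b). If the condition fails, the support of $(V,H)$ contains points $(v_1,h_1)$ and $(v_2,h_2)$ with $v_1<v_2$ and $h_1<h_2$. Let $A_1,A_2$ be disjoint balls around them, and let $\zeta,\xi$ be new independent uniform variables. Define
$$E:=\bigcup_{i=1,2}\big\{(V,H)\in A_i,\ \zeta\le\mathbb P((V,H)\in A_{3-i})\big\}.$$
The two parts of $E$ have equal positive probability. As the balls shrink,
$$\operatorname{Cov}(D,H\mid E)=\operatorname{Cov}(V,H\mid E)\longrightarrow\tfrac14(v_2-v_1)(h_2-h_1)>0 .$$
Fix balls for which this covariance is positive. This also forces $\mathbb E[H\,\mathbb I_E]>0$.

For $R\ge1$, set $S=\xi$ on $E$ and $S=1+R\xi$ off $E$. This score satisfies Assumption 2. In case (b) it is a function of $(H,\zeta,\xi)$, so it is similarity-blind.

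For $t\in(0,1)$, we have $g_0(t)=\mathbb P(E)$ and $F_0(t)=t\,C\,\mathbb E[H\,\mathbb I_E]\in(0,1)$, and the covariance in (3) equals $\operatorname{Cov}(D,H\mid E)$. This range of $t$ contributes a positive constant that does not depend on $R$. On $(1,1+R)$ we have $g_0\le1/R$, so the remaining range contributes $O(1/R)$. Thus $L_n'(0)>0$ for large $R$, which proves (b).

In case (a), choose $\lambda_0>0$ with $L_n(\lambda_0)>L_n(0)$. The score $(\lambda/\lambda_0)s$ at weights $0$ and $\lambda$ produces the same sets as $s$ at weights $0$ and $\lambda_0$. It is therefore a counterexample at the given $\lambda$.

*Part (c).* The conditional covariance in (3) is the constant $\operatorname{Cov}(D,H)$, and its coefficient is positive. For the binary penalty, $C^2\operatorname{Cov}(D,H)=Cp_1-\overline n_1=p_1\overline n_0-p_0\overline n_1$. ∎

### A.4 Proof of Theorem 4.5

The variable $S+\lambda D$ has a density, so Assumption 1 holds by (6). Consider a pair with $D=w>v=D'$ and $T=\lambda$. Then $S=S'-\delta$, where $\delta=\lambda(w-v)$.

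By Bayes' rule, the density of the posterior of $\Theta$ given $(S,D)$, relative to the posterior given $(S',D')$, is proportional to
$$\Lambda(\theta)=\frac{\varphi(S'-\theta-\delta)}{\varphi(S'-\theta)}\cdot\frac{\gamma(w\mid\theta)}{\gamma(v\mid\theta)} .$$
Let $Q(t)=\log\varphi(t)+t^2/(2\sigma^2)$. Up to an additive constant,
$$\begin{aligned}\log\Lambda(\theta)={}&\big[Q(S'-\theta-\delta)-Q(S'-\theta)\big]+\Big[\log\frac{\gamma(w\mid\theta)}{\gamma(v\mid\theta)}-\kappa(w-v)\theta\Big]\\&+\Big(\kappa-\frac\lambda{\sigma^2}\Big)(w-v)\,\theta .\end{aligned}$$

Let $0\le\lambda\le\kappa\sigma^2$. All three terms are nondecreasing in $\theta$: the first by convexity of $Q$, the second by condition 2, and the third by the bound on $\lambda$. A nondecreasing and a nonincreasing function of $\theta$ have nonpositive covariance. Reweighting by $\Lambda$ therefore cannot increase the mean of $\psi$, so $h(S,D)\le h(S',D')$. Theorem 4.2 gives the first claim.

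Under the additional hypotheses, the first two terms are constant for every $\lambda$, and the posteriors are nondegenerate. Thus $h(S,D)-h(S',D')$ has the sign of $T-\kappa\sigma^2$ on $\{D>D'\}$, an event of positive probability. Because the noise is Gaussian, $T$ has a positive density on $\mathbb R$ given this event, and $0<U<1$. By Theorem 4.2, $L_n$ is strictly decreasing up to $\kappa\sigma^2$ and strictly increasing afterwards. ∎

### A.5 Proof of Theorem 5.1

All three scores satisfy $s(x,\hat y(x))\le\hat\pi_{(1)}(x)\le s(x,y)$ for $y\ne\hat y(x)$. Consider a pair with $D=1$, $D'=0$ and $T=S'-S>0$. Then
$$\hat\pi_{(1)}(X')\ge S'>S\ge\hat\pi_{(1)}(X).$$
Assumption 3 gives $H'\ge\chi(\hat\pi_{(1)}(X'))\ge\chi(\hat\pi_{(1)}(X))\ge H$. So the integrand of (2) is nonpositive whenever $\lambda_1\ge0$.

For strictness, consider the event that $Z$ has rank $2$, $Z'$ has rank $1$, and $\hat\pi_{(1)}(X')>\hat\pi_{(1)}(X)$. It has positive probability, and calibration gives $H'>H$ on it.

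Given the two softmax vectors, $S'$ is uniform on $(0,\hat\pi_{(1)}(X'))$, and $S$ is independently uniform on an interval with left endpoint $\hat\pi_{(1)}(X)$. Hence $0<T\le\lambda$ with positive probability.

Finally, $0<S'<\operatorname{ess\,sup}\hat\pi_{(1)}$ almost surely. True labels of rank $1$ are unpenalized and have scores on each side of $S'$ with positive probability, so $0<U<1$. The right side of (2) is therefore negative. ∎

### A.6 Proof of Theorem 5.2

*Notation.* Fix a softmax vector, and let $\Gamma_j=\sum_{i\le j}\hat\pi_{(i)}$. For $t\in(\Gamma_{j-1},\Gamma_j]$, put $R(t)=j$ and $W(t)=1/\hat\pi_{(j)}$. Then $W$ is nondecreasing and $W\ge R$.

By calibration, the APS score of the true label is uniform on $(0,1)$ given the softmax vector (Romano et al., 2020). The APS set at threshold $t$ thus has conditional coverage $t$ and conditional expected size $N(t)=\int_0^tW$. In particular, $\ell_0(t)=\mathbb E N(t)$ is continuous and convex. Since $\eta>0$, all thresholds with the same coverage give the same expected size.

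The RAPS score is the increasing function $t+\lambda(R(t)-r)_+$ of the APS score $t$. The RAPS set at threshold $q$ is therefore almost surely the APS set at threshold
$$\tau(\lambda,q):=\mathrm{Leb}\{t\in(0,1]:\ t+\lambda(R(t)-r)_+\le q\}.$$
This quantity is nonincreasing in $\lambda$, and it is nondecreasing and $1$-Lipschitz in $q$.

(a) Let $K(q)=\ell_0(q)-(r+1)(q-u)$. This function is convex, with $K(u)>0\ge K(\bar u)$. Replace $\bar u$ by the first zero of $K$ after $u$. Then $K$ is strictly decreasing on $[u,\bar u]$.

At a threshold $q\in[u,\bar u]$, the penalized set is contained in the APS set. The removed labels have total expected probability $q-F_\lambda(q)$. Each has rank above $r$, and hence probability at most $1/(r+1)$. Therefore
$$0\le C\,\mathbb P(S+\lambda D\le q)\le\ell_0(q)-(r+1)\big(q-F_\lambda(q)\big).\tag{7}$$
Taking $q=\bar u$ gives $F_\lambda(\bar u)\ge u$. Since $F_\lambda\le F_0$, the smallest solution $q_\lambda$ of $F_\lambda(q)=u$ lies in $[u,\bar u]$. Taking $q=q_\lambda$ in (7) gives
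$$\ell_\lambda(u)\le K(q_\lambda)\le K(u)=\ell_0(u).\tag{8}$$
Condition (5) at level $u$ implies it at every smaller level. The bound on $L_n$ follows from $L_n(\lambda)=\mathbb E\,\ell_\lambda(B)$ and $0\le\ell_\lambda\le C$.

(b) Put $\tau_\lambda=\tau(\lambda,q_\lambda)$, so that $\tau_\lambda\le q_\lambda$ and $\mathbb E\tau_\lambda=u$. For $t\in(\tau_\lambda,q_\lambda]$, we have $R(t)>r$ and hence $W(t)\ge r+1$. With $\omega=(W-r-1)_+$,
$$\ell_\lambda(u)=\ell_0(q_\lambda)-\mathbb E\int_{\tau_\lambda}^{q_\lambda}W=K(q_\lambda)-\mathbb E\int_0^{q_\lambda-\tau_\lambda}\omega(q_\lambda-t)\,dt .$$

Let $\lambda'>\lambda$. Then $q_{\lambda'}\ge q_\lambda$, and
$$\tau_{\lambda'}\le\tau(\lambda,q_{\lambda'})\le\tau_\lambda+q_{\lambda'}-q_\lambda .$$
So both $q_\lambda$ and $q_\lambda-\tau_\lambda$ are nondecreasing in $\lambda$. Since $K$ is decreasing on $[u,\bar u]$, and $\omega$ is nonnegative and nondecreasing, $\ell_\lambda(u)$ is nonincreasing in $\lambda$.

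If the APS set exceeds $r$ labels with positive probability, then $\mathbb P(\Gamma_r<u)>0$. On this event, $\tau(\lambda,u)<u$ for every $\lambda>0$. Hence $q_\lambda>u$, and the second inequality in (8) is strict.

(c) The first statement is (5) with $\bar u=1-\alpha/2$. For the second, let $u=1-\alpha$, take a large integer $m$, and set
$$p=\frac{\alpha}{m-1/2},\qquad C=\lceil1/p\rceil-1,\qquad r=\lceil uC\rceil-1 .$$
For large $m$, we have $C>m$ and $r\ge2$. The calibrated classifier outputs one of two vectors.

- With probability $1/C$, it outputs the uniform vector, for which $\Gamma_r<u$ and $W\equiv C$.
- Otherwise it outputs a vector with first entry $1-mp=u-p/2$, then $m-1$ entries equal to $p$, and then $C-m$ equal entries of total mass $p$.

For large $m$, this gives $\ell_0(1-\alpha/2)\le\frac52+\frac{\alpha}{2p}$. Consequently,
$$\frac{\alpha(r+1)}{\ell_0(1-\alpha/2)}\ge\frac{\alpha uC}{5/2+\alpha/(2p)}\longrightarrow2u>c\qquad(m\to\infty).$$

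For small $\lambda>0$, we have $u<q_\lambda\le u+\lambda C<u+p/2$. On the second vector, $\tau_\lambda=q_\lambda$ and $W=1/p$ on $[u,q_\lambda]$. This vector gains marginal coverage $\delta=(1-1/C)(q_\lambda-u)>0$, and the uniform vector loses the same amount. Hence
$$\ell_\lambda(u)-\ell_0(u)=\delta\,(1/p-C)>0. \qquad ∎$$

### A.7 Proof of Theorem 5.3

We use the notation of A.6. Let $q$ be a RAPS threshold with coverage $u$. For $t\in[0,q]$, put
$$\tau(t)=\tau(\lambda,t),\qquad V(t)=N(\tau(t)),\qquad\rho(t)=\frac{t-\tau(t)}\lambda .$$
A bar denotes expectation over the softmax vector. The functions $\tau,V,\bar\tau,\bar V$ are continuous and nondecreasing, and they vanish at $0$. Moreover, $\ell_\lambda(\bar\tau(t))=\bar V(t)$ and $\bar\tau(q)=u$.

Write $c_j=(j-r)_+$, so that $c_1=0$. Since $u<1$, we have $q<1+\lambda c_C$. Each $t\in[0,q]$ therefore lies in an interval of one of two kinds.

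- On $[\Gamma_{j-1}+\lambda c_j,\ \Gamma_j+\lambda c_j]$, we have $\rho=c_j\le j-1$, and $V$ increases from $j-1$ to $j$.
- On $[\Gamma_j+\lambda c_j,\ \Gamma_j+\lambda c_{j+1}]$, we have $V=j$ and $\rho\le c_{j+1}\le j$.

Thus $\rho\le V$, and $\int_0^q\rho\,dV=\int_0^{V(q)}c_{\lceil y\rceil}\,dy$. Given the softmax vector, $|\mathcal C|$ takes values in $\{\lfloor V(q)\rfloor,\lceil V(q)\rceil\}$ and has mean $V(q)$. It follows that
$$\mathbb E\int_0^q\rho\,dV=\mathbb E\sum_{j\le|\mathcal C|}c_j=\tfrac12\,\mathbb E[J(J+1)],\qquad\int_0^q\bar\rho\,d\bar V\le\int_0^q\bar V\,d\bar V=\tfrac12(\mathbb E|\mathcal C|)^2 .\tag{9}$$

A change of variables and integration by parts give
$$\int_0^u\ell_\lambda=\int_0^q\bar V\,d\bar\tau=u\bar V(q)-\int_0^q\bar\tau\,d\bar V .$$
Young's inequality for the increasing function $N$ gives
$$\int_0^uN\ \ge\ uV(q)-\int_0^{V(q)}N^{-1}=uV(q)-\int_0^q\tau\,dV .$$

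Take expectations in the last display and subtract the one before it. Substitute $\tau(t)=t-\lambda\rho(t)$. The terms $\int_0^q t\,d\bar V$ cancel, leaving
$$\int_0^u(\ell_0-\ell_\lambda)\ \ge\ \int_0^q\bar\tau\,d\bar V-\mathbb E\int_0^q\tau\,dV=\lambda\Big(\mathbb E\int_0^q\rho\,dV-\int_0^q\bar\rho\,d\bar V\Big).$$
The claim follows from (9). For $r=1$, we have $J(J+1)=|\mathcal C|(|\mathcal C|-1)$, which gives the variance form. ∎
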